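\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathds{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\QID}{Q_{\mathrm{ID}}}
\newcommand{\CID}{C_{\mathrm{ID}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Identification via quantum channels\\ near the hashing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identification capacity of a quantum channel lies between its quantum identification capacity $\QID$, given by the Hayden--Winter formula, and its entanglement-assisted capacity $C_E$. The two bounds meet when an input achieving $C_E$ has positive coherent information. We determine the capacity across the threshold where this coherent information vanishes. Suppose that a channel has an injective complement, full output support and positive quantum capacity, and that its $C_E$-achieving inputs have full rank and nonnegative coherent information. Then the identification capacity of every sufficiently close channel equals $\QID$, with a strong converse. This covers an open set of channels on which the capacity is strictly below $C_E$, and gives a single-letter formula for a range of polarization-dependent loss channels. We also prove that the identification capacity of the erasure channel is discontinuous at erasure probability $1/2$. These results follow from a worst-input covering bound for the outputs of any channel with an injective complement.
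\end{abstract}

\begin{IEEEkeywords}
Identification code, channel resolvability, quantum channel, coherent information, strong converse
\end{IEEEkeywords}

\section{Introduction}\label{S1}

In identification \cite{AD}, the receiver only has to decide whether one message of its own choice was sent, and the number of messages grows doubly exponentially with the block length. Han and Verd\'u \cite{HV} proved the strong converse for classical channels by channel resolvability. Every output distribution is close to the output of a small codebook, and there are few small codebooks. For classical-quantum (CQ) channels the identification capacity is again the transmission capacity \cite{Loeber,AW}, and Hayashi, Cheng and Gao \cite{HCG} showed that it also equals the worst-input resolvability rate. They left covering and resolvability for fully quantum channels as an open direction.

For a fully quantum channel $\cN$ the counting step is the obstacle, since there are already doubly exponentially many distinguishable pure inputs. Indeed, a noiseless qubit has identification capacity $2$ \cite{Winter04}. The best general bounds include
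\begin{align}\label{sandwich}
\QID(\cN)\le \CID(\cN)\le C_E(\cN).
\end{align}
The lower bound is the capacity for identifying quantum states. Hayden and Winter \cite{HW} showed that it is the regularized mutual information over inputs of positive coherent information. The upper bound, the entanglement-assisted capacity \cite{BSST}, was recently proved by Singh \cite{Singh2}, following the converses in \cite{APW,YBD,Singh1}. The bounds meet for \emph{low-noise} channels, for which an input achieving $C_E$ has positive coherent information \cite{Winter13,Singh2}. Singh also gave transpose-depolarizing channels with $\CID<C_E$. Outside the low-noise regime, as far as we know, the literature has no general converse that can match the lower bound when it is smaller than $C_E$.

This paper studies the boundary of the low-noise regime, which we call the \emph{hashing threshold}. The question is whether the constraint on the coherent information, which quantum states must obey because of no-cloning, also limits classical messages. We show that near the threshold it does so exactly. Under the regularity assumptions of Theorem~\ref{T2}, namely an injective complement, full-rank optimal inputs and outputs, and positive quantum capacity, the equality $\CID=\QID$ extends across the threshold with a strong converse. This determines $\CID$ on an open set of channels where it is smaller than $C_E$, in some cases by a single-letter formula. For the erasure channel, whose quantum capacity vanishes at the threshold, we show that $\CID$ jumps. The classical, private and quantum transmission capacities, in contrast, are continuous \cite{LS}.

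The converses in \cite{Singh1,Singh2} bound the Gaussian width of the set of outputs. This width is also sensitive to exponentially small variations of the output, which are useless for identification. We instead examine one large code. From it we extract an ensemble of codewords about which a small amount of information reveals almost nothing. We then show that a suitable fourth moment of this ensemble is close to that of a Gaussian vector with the same covariance. The outputs of a Gaussian ensemble can only be far apart when the receiver's system is at least as large as the environment. This is the Hayden--Winter constraint.

Several ingredients are adapted from earlier work. Reducing the rank of inputs is the idea of quantum soft covering \cite{APW}. Sorting inputs by an empirical state parallels the use of a Sanov theorem in \cite{HCG}. Entropic conclusions are drawn from events of small probability by the polynomial method of \cite{Kondra,BT}. The extraction of the ensemble is related to reweighting arguments such as \cite{BKS}, the use of Gaussian observations to stochastic localization \cite{EAM}, and one correction term to the Onsager term of message passing \cite{DMM}.

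We do not determine $\CID$ for all channels. The neighborhoods in our capacity theorems are not explicit, and for erasure probability above $1/2$ we only obtain an upper bound.

Section~\ref{S2} formulates the problem and states the results. Section~\ref{S3} discusses the Hayden--Winter formula. Sections~\ref{S4} and \ref{S5} prepare the tools, and Section~\ref{S6} proves the covering bound. Section~\ref{S7} derives the results on identification, and Section~\ref{S8} lists open questions.

{\bf Notations.} Spaces are finite-dimensional and logarithms have base $2$. We write $\|\cdot\|_q$ for Schatten norms, $\|\cdot\|$ for the operator norm and $|\cdot|$ for the length of a vector. For a linear map $\Phi$ on matrices, $\|\Phi\|_q$ is its Schatten norm as an operator between Hilbert--Schmidt spaces. Braces such as $\{X\le t\}$ denote spectral projections. A hat denotes the mean of a random operator, and $t_+=\max\{t,0\}$.

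\section{Formulation of Output Covering and our results}\label{S2}

Let $\cN$ be a channel from $A$ to $B$, with Stinespring isometry $V:A\to B\otimes E$ and complement $\cN^c$. For an input state $\rho$ put
\begin{align*}
I_c(\rho):=H(\cN(\rho))-H(\cN^c(\rho)),\qquad I(\rho):=H(\rho)+I_c(\rho),
\end{align*}
so that $C_E(\cN)=\max_\rho I(\rho)$. We use the same notation for inputs $\pi$ of $\cN^{\otimes n}$. The quantum capacity $Q(\cN)$ is positive exactly when some such $\pi$ has $I_c(\pi)>0$.

An $(n,N,\lambda_1,\lambda_2)$ identification code consists of states $\pi_1,\dots,\pi_N$ on $A^{\otimes n}$ and tests $0\le D_i\le\one$ with
\begin{align*}
\Tr \cN^{\otimes n}(\pi_i)D_i\ge 1-\lambda_1,\qquad \Tr \cN^{\otimes n}(\pi_j)D_i\le\lambda_2\quad(j\ne i).
\end{align*}
Let $N(n,\lambda_1,\lambda_2)$ be the largest size of such a code. We always assume $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$, and we define
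\begin{align*}
\CID(\cN):=\inf_{\lambda_1,\lambda_2}\liminf_{n\to\infty}\frac1n\log\log N(n,\lambda_1,\lambda_2).
\end{align*}

Let $L(n,\eps)$ be the least size of a list of inputs such that every output of $\cN^{\otimes n}$ is within $\eps$, in trace norm, of the output of a listed input. The \emph{covering rate} is
\begin{align*}
R(\cN):=\sup_{\eps>0}\limsup_{n\to\infty}\frac1n\log\log L(n,\eps).
\end{align*}
Thus about $2^{nR(\cN)}$ bits specify a simulation of the worst input. For a CQ channel, listing all small codebooks shows that $R$ is at most the worst-input resolvability rate of \cite{HCG}, and identification codes show that the two are equal.

Our bound involves two quantities. The first is the Lagrangian form of the Hayden--Winter formula,
\begin{align}\label{defG}
G(\cN):=\inf_{\lambda\ge0}G_\lambda(\cN),\qquad
G_\lambda(\cN):=\sup_n\frac1n\max_\pi\,[I(\pi)+\lambda I_c(\pi)].
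\end{align}
The second is single-letter. For $\rho$ of full rank let $\omega=\cN(\rho)$, and let $s_\alpha(\rho)$ be the singular values of
\begin{align*}
T_\rho(X):=\omega^{-1/4}\,\cN(\rho^{1/4}X\rho^{1/4})\,\omega^{-1/4},
\end{align*}
with inverses taken on the support. With $j$ ranging over integers, put
\begin{align}\label{defU}
g(\rho):=\sup_{j\ge2}\frac{I(\rho)-\log\sum_\alpha s_\alpha(\rho)^{2j}}{j-1},\qquad
U(\cN):=\sup_{\rho>0}\Big[I(\rho)-\frac19\big(g(\rho)+4I_c(\rho)\big)_+\Big].
\end{align}

\begin{theorem}[Output Covering]\label{T1}
If $\cN^c$ is injective as a linear map, then
\[R(\cN)\le\max\{G(\cN),U(\cN)\}.\]
\end{theorem}

The hypothesis says that the products $K_k^\dagger K_l$ of the Kraus operators of $\cN$ span all operators on $A$. It holds on an open dense set of channels, which includes all channels of full Kraus rank.

\begin{theorem}[Capacity Near the Threshold]\label{T2}
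Let $\cN_0$ be a channel such that $\cN_0^c$ is injective, $\cN_0(\one)$ has full rank and $Q(\cN_0)>0$. Assume that every input achieving $C_E(\cN_0)$ has full rank and nonnegative coherent information. Then every channel $\cN$ in some neighborhood of $\cN_0$ satisfies, for all $\lambda_1,\lambda_2$,
\begin{align}\label{capacity}
\lim_{n\to\infty}\frac1n\log\log N(n,\lambda_1,\lambda_2)=\CID(\cN)=R(\cN)=\QID(\cN).
\end{align}
\end{theorem}

The case of interest is that of zero coherent information. For example, let $\cN_0$ be the qubit depolarizing channel at the point where the hashing bound vanishes. It has full Kraus rank, its optimal input is $\one/2$, and $Q(\cN_0)>0$ by \cite{DSS}. Hence \eqref{capacity} holds on an interval of noise levels extending beyond the hashing point.

The formula for $\QID$ is regularized, but sometimes the regularization can be removed. For $p_0,p_1\in(0,1)$ and $\Theta=\mathrm{diag}(p_0,p_1)$, the polarization-dependent loss channel \cite{Filippov} from $\mathbb C^2$ to $\mathbb C^2\oplus\mathbb C$ is
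\[\mathcal L_{p_0,p_1}(\rho)=\Theta^{1/2}\rho\,\Theta^{1/2}\oplus\Tr[(\one-\Theta)\rho].\]

\begin{theorem}[Single-Letter Formula]\label{T3}
For $(p_0,p_1)$ in a nonempty open set, the channel $\mathcal L_{p_0,p_1}$ satisfies \eqref{capacity} and
\[\CID=\max\{I(\rho)\ |\ I_c(\rho)\ge0\}<C_E .\]
Moreover, $\CID=\QID<C_E$ on a nonempty open subset of all channels from $\mathbb C^2$ to $\mathbb C^3$.
\end{theorem}

Finally, let $\mathcal L_p(\rho)=p\rho\oplus(1-p)\Tr\rho$ be the erasure channel on $\mathbb C^d$, $d\ge2$, with \emph{transmission} probability $p$. For $p>1/2$ the bounds \eqref{sandwich} give $\CID(\mathcal L_p)=2p\log d$.

\begin{theorem}[Erasure Channel]\label{T4}
For $0<p<1/2$ and every integer $j\ge2$,
\[\CID(\mathcal L_p)\le R(\mathcal L_p)\le\log d-\frac{\log d-\log\big(1+(d^2-1)2^{-j}\big)}{9(j-1)} .\]
The right side is smaller than $\log d$ if $2^j>d+1$. Hence $p\mapsto\CID(\mathcal L_p)$ is discontinuous at $1/2$. For qubits, $\CID<0.97$ when $p<1/2$, whereas $\CID>1$ when $p>1/2$.
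\end{theorem}

\section{The Hayden--Winter Formula}\label{S3}

Hayden and Winter \cite{HW} proved that, if $Q(\cN)>0$,
\begin{align*}
\QID(\cN)=\sup_n\frac1n\sup\{I(\pi)\ |\ I_c(\pi)>0\}.
\end{align*}
Concatenation with quantum fingerprints \cite{BCWW} gives $\CID\ge\QID$; see \cite[Sec.~2.2]{Singh2}. This is the only coding theorem for identification that we use. The next lemma links it to \eqref{defG}, and shows that the sender gains nothing by handing an auxiliary system $S$ to the environment.

\begin{lemma}\label{LG}
(i) If $Q(\cN)>0$, then $G(\cN)=\QID(\cN)$.

(ii) Apply $V^{\otimes n}$ to any pure state on $A'\otimes A^{\otimes n}\otimes S$. For $\lambda\ge0$ the resulting state satisfies
\[H(A')+(1+\lambda)\big[H(B^n)-H(E^nS)\big]\le nG_\lambda(\cN).\]
\end{lemma}

\begin{proof}
(i) The closure of the set of points $(I(\pi),I_c(\pi))/n$ is compact, and it is convex because inputs can be tensored. By the minimax theorem, $G$ is the largest first coordinate among its points with nonnegative second coordinate. If some point has a positive second coordinate, then by convexity we may require positivity without changing the supremum.

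(ii) The left side equals $I(A';B^n)-\lambda H(A'|B^n)$. Measure $S$ in a basis. Outcome $x$ occurs with probability $p_x$ and leaves a purification of an input $\pi_x$. Adding $x$ to $A'$ in the first term, and to $B^n$ in the second, bounds the left side by
\[\chi+\sum_xp_x[I(\pi_x)+\lambda I_c(\pi_x)],\]
where $\chi$ is the Holevo quantity of the states $\cN^{\otimes n}(\pi_x)$.

By \cite{Holevo,SW} there are codes of length $k$ and size $2^{k\chi-o(k)}$ for these states, with vanishing error and with codewords of type $p+o(1)$. Let $\bar\pi$ be the uniform mixture of the input codewords. By Fano's inequality and data processing, the Holevo quantity of the code is $k\chi-o(k)$ at both the output and the input. At the environment it is at most $k\chi$. Hence
\[I(\bar\pi)\ge k\chi+k\sum_xp_xI(\pi_x)-o(k),\qquad I_c(\bar\pi)\ge k\sum_xp_xI_c(\pi_x)-o(k).\]
Since $I(\bar\pi)+\lambda I_c(\bar\pi)\le nkG_\lambda$, the claim follows as $k\to\infty$.
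\end{proof}

\section{Extremal Ensembles and their Fourth Moments}\label{S4}

In Sections~\ref{S4}--\ref{S6} all objects depend on $n$, which runs through an infinite set of integers, and all spaces have dimension $2^{O(n)}$. We write $a\lesssim b$ if $a\le n^Cb$ for some constant $C$ and all large $n$. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$.

We use two standard facts, in which $\xi$ is a real standard Gaussian vector. First, for a random vector $w$ independent of $\xi$ and $k>0$, the capacity of the Gaussian channel gives
\begin{align}\label{awgn}
I(w;w+\xi/\sqrt k)\le k\,\E|w|^2 .
\end{align}
Second, let $X_\beta$ be $d_1\times d_2$ matrices and $v=\max\{\|\sum X_\beta X_\beta^\dagger\|,\|\sum X_\beta^\dagger X_\beta\|\}$. Then $\Pr(\|\sum\xi_\beta X_\beta\|\ge t)\le(d_1+d_2)e^{-t^2/2v}$ \cite[Thm.~4.1.1]{Tropp}, so that
\begin{align}\label{nck}
\E\Big\|\sum_\beta\xi_\beta X_\beta\Big\|^4\lesssim v^2 .
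\end{align}

\subsection{Extracting an ensemble}

\begin{lemma}\label{Lext}
Let $\varrho_1,\dots,\varrho_N$ be states in dimension $D$. Let $O_\beta$ be Hermitian with $\sum_\beta O_\beta^2\le K\one$, $K>0$, and put $z_i=(\Tr\varrho_iO_\beta)_\beta$. Suppose $M\ge2$ and $\log N\ge4M(1+\log D)$. Then there is a distribution of $i$, with no probability exceeding $1/2$, such that for every Hermitian $O$ and every random variable $J$,
\begin{align}
\Var(\Tr\varrho_iO)&\le\Tr(\hat\varrho\, O^2)/M,\label{var}\\
\E\big\|\E[\varrho_i|J]-\hat\varrho\big\|_1^2&\le2I(i;J)/M,\label{sdpi}\\
\E\big|\E[z_i|J]-\E z_i\big|^2&\le K\,I(i;J)/M^2.\label{subg}
\end{align}
\end{lemma}

\begin{proof}
For a distribution $\nu$ write $\varrho_\nu$ and $z_\nu$ for the means. Given $t\ge0$, let $\mu$ maximize
\[f_t(\nu)=H(\nu)-M H(\varrho_\nu)-t\,\E_\nu|z_i-z_\nu|^2 .\]
Stationarity shows that $-\log\mu_i+M\Tr\varrho_i\log\varrho_\mu-t|z_i-z_\mu|^2$ is constant on the support of $\mu$. Therefore every $\nu$ carried by this support satisfies
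\begin{align}\label{breg}
0\le f_t(\mu)-f_t(\nu)=D(\nu\|\mu)-M D(\varrho_\nu\|\varrho_\mu)-t|z_\nu-z_\mu|^2 .
\end{align}

We first derive \eqref{var} for $\mu$. We may assume $\Tr\varrho_\mu O=0$. Let $\sigma^2$ be the variance and $\nu_i=\mu_i(1+s\Tr\varrho_iO)$ with $s\to0$. In natural units, $D(\nu\|\mu)=s^2\sigma^2/2+o(s^2)$. Measuring $O$ gives
\[D(\varrho_\nu\|\varrho_\mu)\ge\frac sM\Tr\varrho_\nu O-\ln\Tr\varrho_\mu e^{sO/M}=\frac{s^2\sigma^2}M-\frac{s^2\Tr\varrho_\mu O^2}{2M^2}+o(s^2).\]
Now \eqref{breg} yields \eqref{var}.

In particular, the maximizer of $f_0$ has $\E|z_i-z_\mu|^2\le K/M$. For $t=M^2/K$ this gives
\[\max f_t\ge\max f_0-M\ge\log N-M\log D-M\ge\tfrac34\log N.\]
Take the maximizer $\mu$ for this $t$. If it had a probability above $1/2$, then $H(\mu)\le1+\frac12\log N<\frac34\log N$, which is impossible. Finally, apply \eqref{breg} to the law of $i$ given $J$ and average. This gives \eqref{subg} and, with Pinsker's inequality, \eqref{sdpi}.
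\end{proof}

We call a random positive operator $\varrho$ \emph{$M$-spread} if $\Tr\hat\varrho\le1$ and $\Var(\Tr\varrho O)\lesssim\Tr(\hat\varrho\,O^2)/M$, uniformly in Hermitian $O$.

\subsection{Comparison with a Gaussian vector}

The following lemma is the core of the converse. Its proof replaces three of the four factors in a fourth moment by independent noisy observations. The observations are unbiased, but they carry too little information to predict the remaining factor.

\begin{lemma}\label{L4}
Let $1\le M\lesssim K\le2^{O(n)}$ and $0<K^4Z\le M^7$. Let $F_\beta,F'_\beta$ be real symmetric matrices with
\[\sum_\beta F_\beta^2\le K\one,\qquad\sum_\beta F_\beta'^2\le K\one,\qquad\Big\|\sum_\beta F_\beta\otimes F'_\beta\Big\|_2^2\lesssim Z .\]
Let $y$ be a centered real random vector with $|y|\le2$ and covariance $\Sigma$, and put $z_\beta=y^TF_\beta y-\Tr F_\beta\Sigma$. Assume that, uniformly in matrices $X$ and random variables $J$,
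\begin{align}
\|\Sigma\|&\lesssim1/M,&\Var(y^TXy)&\lesssim\|X\|_2^2/M^2,\label{ha}\\
\E\big|\E[y|J]\big|^2&\lesssim I(y;J)/M,&\E\big|\E[z|J]\big|^2&\lesssim K\,I(y;J)/M^2.\label{hb}
\end{align}
Put $\Gamma(y)=\sum_\beta\Cov(y^TF_\beta y,\,y^TF'_\beta y)$, and let $y_G$ be a centered Gaussian vector with covariance $\Sigma$. Then
\[|\Gamma(y)-\Gamma(y_G)|^6\lesssim K^4Z/M^7.\]
\end{lemma}

\begin{proof}
Write $F'(w)=\sum_\beta w_\beta F'_\beta$, so that $\|F'(w)\|\le\sqrt K|w|$.

\noindent{\bf Step 1:} We show that
\begin{align}\label{opnorm}
\E\|F'(z)\|^2\lesssim K^2/M^2 .
\end{align}
This is a weak form of Talagrand's comparison theorem \cite{Talagrand}, which we prove directly. Choose $0<c\lesssim K/M^2$ such that $\E|\E[z|J]|^2\le c\,I(y;J)$ for all $J$. Starting from $z^{(0)}=z$, define
\[J_{t+1}=z^{(t)}+\sqrt{2c}\,\xi_t,\qquad z^{(t+1)}=\E[z^{(t)}|J_{t+1}]=\E[z|J_{t+1}],\]
with independent standard Gaussian vectors $\xi_t$. By data processing and \eqref{awgn}, $\E|z^{(t+1)}|^2\le\frac12\E|z^{(t)}|^2$. Hence $\E\|F'(z^{(t)})\|^2$ is negligible for some $t=O(n)$. Also
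\[z^{(t)}-z^{(t+1)}=-\sqrt{2c}\,\big(\xi_t-\E[\xi_t|J_{t+1}]\big),\]
so Jensen's inequality and \eqref{nck} give $\E\|F'(z^{(t)}-z^{(t+1)})\|^2\lesssim cK$. Summing the $O(n)$ increments proves \eqref{opnorm}.

\noindent{\bf Step 2:} We construct an estimator. Put $k=(ZM^2/K^2)^{1/3}$, and note that $k\lesssim M$. With independent standard Gaussian vectors $g_1,g_2,g_3$, let $y_l=y+g_l/\sqrt k$ and
\[v=\sum_\beta\big(y_1^TF_\beta y_2-\Tr F_\beta\Sigma\big)F'_\beta y_3-\Xi(y_1+y_2),\qquad\Xi=\sum_\beta F'_\beta\Sigma F_\beta .\]
Then $\E[v|y]=F'(z)y-2\Xi y$. Wick's formula gives $\Gamma(y_G)=2\Tr\Xi\Sigma$, and hence
\begin{align}\label{unbiased}
\E\langle y,v\rangle=\Gamma(y)-\Gamma(y_G).
\end{align}

\noindent{\bf Step 3:} We bound $\E|v|^2$ by expanding $v$ in $g_1,g_2,g_3$.
\begin{itemize}
\item The term without noise is $F'(z)y-2\Xi y$. Since $\|\Xi\|\le K\|\Sigma\|\lesssim K/M$, its second moment is $\lesssim K^2/M^2$ by \eqref{opnorm}.
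\item The terms with one noise vector are $k^{-1/2}\sum_\beta F'_\beta(yy^T-\Sigma)F_\beta g_l$ for $l=1,2$, and $k^{-1/2}F'(z)g_3$. In each, two indices of the tensor $\sum F_\beta\otimes F'_\beta$ are contracted with $yy^T-\Sigma$. By \eqref{ha} the second moments are $\lesssim Z/(kM^2)$.
\item In each term with two noise vectors, one index is contracted with $y$. The second moments are $\lesssim Z/(k^2M)$.
\item The term with three noise vectors has second moment $\lesssim Z/k^3$.
\end{itemize}
As $k\lesssim M$ and $Z/k^3=K^2/M^2$, we obtain $\E|v|^2\lesssim K^2/M^2$.

\noindent{\bf Step 4:} The vector $v$ is a function of $J=(y_1,y_2,y_3)$, and $I(y;J)\le12k$ by \eqref{awgn}. Therefore \eqref{hb} gives
\[|\E\langle y,v\rangle|^2\le\E\big|\E[y|J]\big|^2\;\E|v|^2\lesssim\frac kM\cdot\frac{K^2}{M^2}=\Big(\frac{K^4Z}{M^7}\Big)^{1/3}.\]
Together with \eqref{unbiased}, this proves the lemma.
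\end{proof}

\section{Pieces of a Memoryless Channel}\label{S5}

A \emph{piece} of $\cN^{\otimes n}$ is an operator
\[W=(L_B\otimes L_E)(V^{\otimes n}\otimes\one_S)L_A:\ \cA\to\cB\otimes\cE,\]
where $L_A:\cA\to A^{\otimes n}\otimes S$, $L_B:B^{\otimes n}\to\cB$ and $L_E:E^{\otimes n}\otimes S\to\cE$ are contractions. We put $\Phi_W(X)=\Tr_\cE WXW^\dagger$ and $\Phi^c_W(X)=\Tr_\cB WXW^\dagger$. With $d=\dim\cB$, define
\[K(W):=d\,\|\Phi_W^c(\one)\|,\qquad Z(W):=d^2\,\|\Phi_W\|_4^4 .\]
Given an orthonormal Hermitian basis $(Y_\beta)$ of the operators on $\cB$, the \emph{forms} of $W$ are $F_\beta=\sqrt d\,W^\dagger(Y_\beta\otimes\one)W$. Since $\sum_\beta Y_\beta XY_\beta=\one\otimes\Tr_\cB X$, we have
\begin{align}\label{forms}
\sum_\beta F_\beta^2\le K(W)\one,\qquad\|\Phi_W(X)\|_1^2\le d\,\|\Phi_W(X)\|_2^2=\sum_\beta|\Tr F_\beta X|^2 .
\end{align}
Consequently, every $M$-spread $\varrho$ satisfies
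\begin{align}\label{second}
\E\|\Phi_W(\varrho-\hat\varrho)\|_1^2\lesssim K(W)/M .
\end{align}
This plays the role of the width bound in \cite{Singh1,Singh2}. For vectors $x,y$, the operators $\Phi_W(xx^\dagger)$ and $\Phi_W^c(xx^\dagger)$ have the same nonzero spectrum, and
\begin{align}\label{cross}
\|\Phi_W(xy^\dagger)\|_2^2=\Tr\Phi_W^c(xx^\dagger)\Phi_W^c(yy^\dagger).
\end{align}

A completely positive map has nonnegative trace as a linear operator. So for integer $j$, the quantity $\|\Phi\|_{2j}^{2j}=\Tr(\Phi^\dagger\Phi)^j$ is monotone in the completely positive order. It follows that $Z$, like $K$, does not increase when we apply a contraction on $\cE$ or project $\cB$ onto a subspace, which then replaces $\cB$. Tensoring $W$ with $\one_{\mathbb C^r}$, the new system going to the environment, preserves $K$ and multiplies $Z$ by $r^2$.

\subsection{Decomposition by empirical states}

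This is the only part of the proof of Theorem~\ref{T1} that uses injectivity. The environment can then estimate the average input state without disturbing the receiver.

\begin{lemma}\label{Ltype}
Let $\cN^c$ be injective and $\delta>0$. There are finitely many full-rank states $\rho_c$, independent of $n$, and pieces $W_c$ with $\cA=A^{\otimes n}$ and $\cB\subseteq B^{\otimes n}$, such that $\|\cN^{\otimes n}(\pi)-\sum_c\Phi_{W_c}(\pi)\|_1\to0$ uniformly in states $\pi$, and
\begin{align*}
\rank W_c\le2^{n(H(\rho_c)+\delta)},\quad K(W_c)\le2^{n(I(\rho_c)+\delta)},\quad Z(W_c)\le2^{n(2H(\rho_c)+I(\rho_c)-g(\rho_c)+\delta)}.
\end{align*}
\end{lemma}

\begin{proof}
{\bf Step 1:} We need a law of large numbers. Let $Y$ be an isometry, $F$ a Hermitian operator on its target space, and $X=Y^\dagger FY$. Write $\bar F,\bar X$ for averages over $n$ sites. Since $Y^\dagger(FY-YX)=0$, the $n$ terms of $\bar FY^{\otimes n}-Y^{\otimes n}\bar X$ have orthogonal ranges, so this operator has norm at most $\|F\|/\sqrt n$.

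Let $P,P'$ be spectral projections of $\bar F,\bar X$, one for $[t-\eta/2,t+\eta/2]$ and the other for the complement of $[t-\eta,t+\eta]$. For $C=PY^{\otimes n}P'$, one of $(\bar F-t)C$ and $C(\bar X-t)$ has norm at least $\eta\|C\|$, and the other has norm at most $\eta\|C\|/2$. Hence
\begin{align}\label{lln}
\|PY^{\otimes n}P'\|\le2\|F\|/(\eta\sqrt n).
\end{align}

\noindent{\bf Step 2:} Restrict $B$ and $E$ to the supports of $\cN(\one)$ and $\cN^c(\one)$. Fix a measurement $(\Lambda_y)$ on $E$ and Hermitian operators $\Delta_y$ with $\sum_y\Tr(\Lambda_y\tau)\Delta_y=\tau$ for all $\tau$. Let $Y_0=\sum_y\sqrt{\Lambda_y}\otimes|y\rangle$. The outcomes on $n$ sites give the empirical state $\tilde\tau=\frac1n\sum_l\Delta_{y_l}$. For Hermitian $X_E$ on $E$, the operator $F=\sum_y\Tr(\Delta_yX_E)|y\rangle\langle y|$ satisfies $Y_0^\dagger FY_0=X_E$ and $\bar F=\Tr\tilde\tau X_E$.

Partition the convex hull of the $\Delta_y$ into finitely many cells $c$ of trace-norm diameter at most $\kappa$. Let $L_c$ be $Y_0^{\otimes n}$ followed by the projection onto $\tilde\tau\in c$. Then $\cN^{\otimes n}=\sum_c\Phi_{L_cV^{\otimes n}}$. Suppose that a point of $c$ is farther than $2\kappa$ from all outputs of $\cN^c$. A separating $X_E$, with \eqref{lln} for $Y=Y_0V$, shows that $\|L_cV^{\otimes n}\|\to0$. We discard such cells.

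For each remaining cell choose $\rho=\rho_c\ge\kappa\one/\dim A$ such that $\tau=\cN^c(\rho)$ is within $5\kappa$ of every point of $c$. Put $\omega=\cN(\rho)$. The logarithms of $\rho,\omega,\tau$ have norm $O(\log\frac1\kappa)$. Let $P_A,P_B,P_E$ be their entropy-typical projections of width $\eta=C\kappa\log\frac1\kappa$, where $C$ is a large constant. Below, $\approx$ means equality up to $o(1)$ in operator norm.

By \eqref{lln} for $Y_0$, we have $L_c\approx L_cP_E$. By injectivity, every Hermitian $X$ on $A$ equals $\cN^{c\dagger}(X_E)$ for some Hermitian $X_E$ with $\|X_E\|=O(\|X\|)$. Thus \eqref{lln} for $Y_0V$ gives
\[L_cV^{\otimes n}\approx L_cV^{\otimes n}P_A,\qquad L_cV^{\otimes n}\approx L_cV^{\otimes n}P',\]
where $P'$ confines the average of $\cN^\dagger(-\log\omega)$ to $H(\omega)\pm\eta/2$. Finally, \eqref{lln} for $V$ gives $V^{\otimes n}P'\approx P_BV^{\otimes n}P'$, and so $L_cV^{\otimes n}\approx P_BL_cV^{\otimes n}$. Altogether,
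\[L_cV^{\otimes n}\approx W_c:=(P_B\otimes L_cP_E)V^{\otimes n}P_A,\]
where $\cB$ is the range of $P_B$.

\noindent{\bf Step 3:} Let $a,b,e$ be the entropies of $\rho,\omega,\tau$, and write $\Phi=\Phi_{W_c}$. From $P_A\le2^{n(a+\eta)}\rho^{\otimes n}$ we get $\|\Phi^c(\one)\|\le2^{n(a-e+2\eta)}$. The bounds on the rank and on $K$ follow when $3\eta\le\delta$. Next,
\[\|\Phi\|_2^2=\|\Phi^c(\one)\|_2^2\le2^{n(I(\rho)+a-b+3\eta)} .\]
In the completely positive order, $\Phi$ is dominated by $X\mapsto P_B\cN^{\otimes n}(P_AXP_A)P_B$. This map is $T_\rho^{\otimes n}$ composed on the two sides with maps of norm at most $2^{n(a+\eta)/2}$ and $2^{-n(b-\eta)/2}$. Hence
\[\|\Phi\|_{2j}^{2j}\le2^{jn(a-b+2\eta)}\Big(\sum_\alpha s_\alpha(\rho)^{2j}\Big)^n .\]
With $\theta=1/(j-1)$, H\"older's inequality gives $\|\Phi\|_4^4\le(\|\Phi\|_2^2)^{1-\theta}(\|\Phi\|_{2j}^{2j})^\theta$. Optimizing over $j$ yields $Z(W_c)\le2^{n(2a+I(\rho)-g(\rho)+9\eta)}$. Choose $\kappa$ so that $9\eta\le\delta$.
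\end{proof}

\subsection{Pieces with a small environment}

From now until the end of Section~\ref{S6}, we fix $m>G(\cN)$ and assume $M\gtrsim2^{nm}$. The next lemma says that at such rates, a piece whose environment is not much larger than its output carries no signal.

\begin{lemma}\label{Lsmall}
Let $W$ be a piece with $\dim\cB=d$ and $\dim\cE\le2^{\sqrt n}d$. Let $\varrho$ be $M$-spread with $\|\Phi_W(\hat\varrho)\|\lesssim1/d$. Then $\E\|\Phi_W(\varrho-\hat\varrho)\|_1$ is negligible.
\end{lemma}

\begin{proof}
Fix $\lambda\ge0$ and $m'$ with $G_\lambda<m'<m$. For integers $a,e\ge0$ let
\[P_a=\{2^{-a-1}<\hat\varrho\le2^{-a}\},\qquad\Pi_e=\{2^{-e-1}<\Phi_W^c(\hat\varrho)\le2^{-e}\}.\]
We keep the $O(n)$ indices with $a\le n+\log\dim\cA$ and $e\le2\sqrt n+\log d$. The others carry negligible weight. Call $(a,e)$ \emph{large} if $a+\log d-e\ge nm'$, and put $w(a,e)=\Tr\Pi_eWP_a\hat\varrho\,W^\dagger$.

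\noindent{\bf Step 1:} We show that $w(a,e)$ is negligible, uniformly over large pairs. Otherwise $w=w(a,e)\gtrsim1$ for some large pairs along a subsequence. Let $\psi\in A'\otimes\cA$ purify $\hat\varrho$, and set
\[x=(L_B^\dagger\otimes L_E^\dagger)\,\Pi_eWP_a\psi .\]
The marginal of $x$ on $A'$ has norm at most $2^{-a}$. Its marginal on $B^n$ has norm $\lesssim1/d$, and its marginal on $E^nS$ has rank at most $2^{e+1}$. Its inner product with $V^{\otimes n}L_AP_a\psi$ equals $w$. Hence $|\Omega x|\ge w$, where $\Omega=(VV^\dagger)^{\otimes n}$.

By \cite[Lemma~3]{BT}, for $3\le k\le n/2$ there is an operator $\tilde\Omega$ with $\|\tilde\Omega-\Omega\|\le2^{-c_0k^2/n}$, where $c_0>0$ is universal. It is a sum of operators acting on at most $k$ sites. It also has an expansion $\sum_lX_l\otimes Y_l$ across $B^n:E^n$ with $\sum_l\|X_l\|\|Y_l\|\le2^{O(k)+nh_2(k/n)}$, where $h_2$ is the binary entropy.

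Take $k=\lceil n^{3/4}\rceil$. The error is then negligible, and both this sum and the operator Schmidt rank of $\tilde\Omega$ are $2^{o(n)}$. So the marginal of $\tilde\Omega x$ on $B^n$ has norm at most $2^{o(n)}/d$, and its marginal on $E^nS$ has rank at most $2^{e+o(n)}$. By Fannes' inequality, the unit vector $\Omega x/|\Omega x|$ satisfies
\[H(B^n)\ge\log d-o(n),\qquad H(E^nS)\le e+o(n).\]
It also satisfies $H(A')\ge a-o(n)$, because $\Omega$ is a contraction that does not act on $A'$. This vector lies in the image of $V^{\otimes n}$, so Lemma~\ref{LG}(ii) gives
\[nG_\lambda\ge(a+\log d-e)+\lambda(\log d-e)-o(n)\ge nm'-o(n),\]
a contradiction.

\noindent{\bf Step 2:} Let $W_e=\Pi_eW\sum_aP_a$, where the sum runs over those $a$ for which $(a,e)$ is not large. By Step~1 and the Cauchy--Schwarz inequality, $\E\|\Phi_W(\varrho)-\sum_e\Phi_{W_e}(\varrho)\|_1$ is negligible. If $a_0$ is the largest index in the sum, then $\sum_aP_a\le2^{a_0+1}\hat\varrho$. Thus $K(W_e)\le d\,2^{a_0+1-e}\le2^{nm'+1}$, and \eqref{second} finishes the proof.
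\end{proof}

\subsection{Localizing the signal}

\begin{lemma}\label{Lloc}
Let $W$ be a piece and $\varrho$ an $M$-spread random state with $\E\|\Phi_W(\varrho-\hat\varrho)\|_1\gtrsim1$. There is a projection $P$ on $\cB$, of some rank $d$, with the following properties. Define
\[W_1=PW,\qquad\Pi=\{\Phi^c_{W_1}(\hat\varrho)\le2^{-\sqrt n}/d\},\qquad W'=\Pi W_1,\qquad W''=(\one-\Pi)W_1 .\]
Then $\|\Phi_{W_1}(\hat\varrho)\|\lesssim1/d$ and $\E\|\Phi_{W'}(\varrho-\hat\varrho)\|_1\gtrsim1$. Moreover, $\E\|\Phi_{W''}(\varrho'-\hat\varrho')\|_1$ is negligible for every $M$-spread $\varrho'$ with $\hat\varrho'\le\hat\varrho$.
\end{lemma}

\begin{proof}
Let $\sigma=\Phi_W(\varrho)$ and $P_k=\{2^{-k-1}<\hat\sigma\le2^{-k}\}$ for $0\le k\le n+\log\dim\cB$. The rest of the spectrum has negligible weight. Given an integer $w$, let $\eta$ be the maximum of $\E\|P(\sigma-\hat\sigma)P\|_1$ over $P=P_k$ and $P=P_k+P_l$ with $0<l-k\le w$.

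Suppose $l>k+w$. By the polar decomposition and the Cauchy--Schwarz inequality, $\|P_k\sigma P_l\|_1^2\le\Tr\sigma P'$ for some projection $P'\le P_l$ of rank at most $2^{k+1}$. Moreover,
\[\Tr\sigma P'\le2^{-w}+\|P_l(\sigma-\hat\sigma)P_l\|_1.\]
Summing over all blocks gives, up to a negligible term,
\[\E\|\sigma-\hat\sigma\|_1\le O(n^2)\big(\eta+\sqrt{2^{-w}+\eta}\big).\]
For a suitable $w=O(\log n)$ this forces $\eta\gtrsim1$. Take $P$ attaining $\eta$. Then $\|P\hat\sigma P\|\le2^{w+2}/d\lesssim1/d$.

The projection $\one-\Pi$ has rank at most $2^{\sqrt n}d$, so Lemma~\ref{Lsmall} gives the last assertion. The assertion on $W'$ follows from $\Phi_{W_1}=\Phi_{W'}+\Phi_{W''}$.
\end{proof}

\section{Direct part for Output Covering}\label{S6}

\subsection{Pure inputs}

\begin{prop}\label{Ppure}
Let $m>G(\cN)$ and $M\gtrsim2^{nm}$. Let $W$ be a piece. Suppose there are unit vectors $x_1,\dots,x_N$ with $\log N\gtrsim M$ whose outputs under $\Phi_W$ have pairwise distances $\gtrsim1$ in trace norm. Then
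\[M^7\lesssim K(W)^4Z(W).\]
\end{prop}

\begin{proof}
Write $K=K(W)$ and $Z=Z(W)$. We regard $\cA$ also as a real space. A Hermitian operator $F$ is then a real symmetric matrix, with $x^\dagger Fx=x^TFx$. The proof has four steps.

\noindent{\bf Step 1:} We choose an ensemble. Decrease $M$ by a polynomial factor so that Lemma~\ref{Lext} applies to the states $u_iu_i^T$, where $u_i=(1\oplus x_i)/\sqrt2$. As operators $O_\beta$ we take $0\oplus2F_\beta$, with $F_\beta$ the forms of $W$. Let $x$ be the resulting random vector, and put
\[\bar x=\E x,\qquad y=x-\bar x,\qquad\hat\varrho=\E xx^\dagger=\bar x\bar x^\dagger+\E yy^\dagger,\qquad\Sigma=\E yy^T .\]

Linear and quadratic functions of $x$ are linear functions of $uu^T$. Explicitly, $\langle v,x\rangle=u^TOu$ for $O=e_0v^T+ve_0^T$, where $e_0$ is the first basis vector, and $\|O\|=|v|$. For symmetric $X$ we have $y^TXy=u^TOu$ for $O=2C^TXC$, where $C=(-\bar x\ \ \one)$, and $|Ou|^2\le4|Xy|^2$. So \eqref{var} and \eqref{sdpi} give
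\begin{align}\label{yprops}
\|\Sigma\|\le\frac1M,\qquad\Var(y^TXy)\le\frac4M\Tr X^2\Sigma,\qquad\E\big|\E[y|J]\big|^2\le\frac{2I(y;J)}M .
\end{align}
In particular \eqref{ha} holds and $yy^\dagger$ is $M$-spread. By \eqref{var}, $xx^\dagger$ is $M$-spread as well. So is $y_Gy_G^\dagger$, because $\Var(y_G^TXy_G)=2\Tr X\Sigma X\Sigma$.

At most one output is closer to the mean than half the minimum distance, and its probability is at most $1/2$. Thus $\E\|\Phi_W(xx^\dagger-\hat\varrho)\|_1\gtrsim1$, and \eqref{second} gives $M\lesssim K$. Apply Lemma~\ref{Lloc} to $xx^\dagger$, and write $\Phi_1=\Phi'+\Phi''$ for the maps of $W_1,W',W''$. From now on $F_\beta$ and $F'_\beta$ are the forms of $W_1$ and $W'$. With $\sigma'=\Phi'(yy^\dagger)$ and $\sigma''=\Phi''(yy^\dagger)$, the quantity in Lemma~\ref{L4} is
\begin{align}\label{Gamma}
\Gamma(y)=d\,\E\|\sigma'-\hat\sigma'\|_2^2+d\,\E\Tr\sigma'(\sigma''-\hat\sigma'').
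\end{align}
The same formula holds for $y_G$. In both cases $\E\|\sigma''-\hat\sigma''\|_1$ is negligible by Lemma~\ref{Lloc}.

\noindent{\bf Step 2:} We show that $\Gamma(y)\gtrsim1$. We have
\begin{align}\label{split}
xx^\dagger-\hat\varrho=(yy^\dagger-\E yy^\dagger)+y\bar x^\dagger+\bar xy^\dagger .
\end{align}
By \eqref{forms}, \eqref{cross} and the definition of $\Pi$,
\[\E\|\Phi'(y\bar x^\dagger)\|_1^2\le d\,\|\Phi'^c(\E yy^\dagger)\|\le2^{-\sqrt n}.\]
So the signal of $W'$ comes from the first term of \eqref{split}, and $s^2:=d\,\E\|\sigma'-\hat\sigma'\|_2^2\gtrsim1$.

Let $\Delta$ be the positive part of $\hat\sigma''-\sigma''$. Then $\|\Delta\|\le\|\hat\sigma''\|\lesssim1/d$, and $\E\Tr\Delta$ is negligible. Hence $d\,\E\|\Delta\|_2^2$ is negligible. Also $d\,\E\|\sigma'\|_2^2\lesssim s^2+1$. Since $\sigma'\ge0$, we conclude that
\[\Gamma(y)\ge s^2-d\,\E\Tr\sigma'\Delta\ge s^2-\big(d\,\E\|\sigma'\|_2^2\big)^{1/2}\big(d\,\E\|\Delta\|_2^2\big)^{1/2}\gtrsim1 .\]

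\noindent{\bf Step 3:} We show that $\Gamma(y_G)$ is negligible. Let $y_G'$ be an independent copy of $y_G$. By Wick's formula and \eqref{cross}, the first term of \eqref{Gamma} equals
\[2\sum_\beta\E(y_G^TF'_\beta y_G')^2\le2d\,\E\|\Phi'(y_Gy_G'^\dagger)\|_2^2=2d\,\|\Phi'^c(\E yy^\dagger)\|_2^2\le2^{1-\sqrt n}.\]
For the second term, view $W'y_G$ as a Gaussian matrix $X$, so that $\sigma'=XX^\dagger$. The norms of $\E XX^\dagger$ and $\E X^\dagger X$ are those of $\Phi'(\E yy^\dagger)$ and $\Phi'^c(\E yy^\dagger)$, and both are $\lesssim1/d$. By \eqref{nck}, $\E\|\sigma'\|^2\lesssim1/d^2$. The second term is therefore $\lesssim(\E\|\sigma''-\hat\sigma''\|_1^2)^{1/2}$ in absolute value. This is negligible, because $\|\sigma''-\hat\sigma''\|_1\le|y_G|^2+1$ has a negligible mean and a bounded third moment.

\noindent{\bf Step 4:} We verify the remaining hypotheses of Lemma~\ref{L4}. The bounds on $\sum F_\beta^2$ and $\sum F_\beta'^2$ follow from \eqref{forms}. As real matrices,
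\[\Big\|\sum_\beta F_\beta\otimes F'_\beta\Big\|_2^2=4d^2\Tr\big(\Phi_1\Phi_1^\dagger\Phi'\Phi'^\dagger\big)\le4Z .\]
For any vector $v$, \eqref{cross} gives
\[d\,\|\Phi_1(v\bar x^\dagger)\|_2^2\le d\,|v|^2\,\|\Phi_1(\bar x\bar x^\dagger)\|\lesssim|v|^2.\]
Take $v=\E[y|J]$. Then \eqref{split}, \eqref{subg}, \eqref{yprops} and $M\lesssim K$ give the second bound in \eqref{hb}.

If $K^4Z>M^7$, there is nothing to prove. Otherwise Lemma~\ref{L4} and Steps~2 and 3 yield $1\lesssim K^4Z/M^7$.
\end{proof}

\subsection{Mixed inputs}

\begin{proof}[Proof of Theorem~\ref{T1}]
Suppose that $R(\cN)>m>\max\{G(\cN),U(\cN)\}$. Fix $0<\delta<m-U(\cN)$ and put $M=2^{nm}$.

\noindent{\bf Step 1:} We select an empirical state. A maximal family of inputs with $\eps$-separated outputs is a covering list. So, for some $\eps>0$ and infinitely many $n$, there are at least $2^M$ outputs that are $\eps$-separated.

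Take the pieces $W_c$ of Lemma~\ref{Ltype}, and let $k$ be their number. For each $c$ choose a maximal $\eps/(4k)$-separated set of outputs of $\Phi_{W_c}$. For large $n$, two of our inputs cannot have the same nearest point in all $k$ sets. Hence one of these sets has at least $2^{M/k}$ elements. Passing to a subsequence, we fix this $c$ and write
\[W=W_c,\qquad\rho=\rho_c,\qquad D=2^{n(H(\rho)+\delta)}.\]

Decrease $M$ by a polynomial factor and apply Lemma~\ref{Lext}, with no operators $O_\beta$, to the corresponding inputs. We obtain an $M$-spread random state $\varrho_i$ with $\E\|\Phi_W(\varrho_i-\hat\varrho)\|_1\gtrsim1$. By \eqref{second}, $M\lesssim K(W)$, so that
\begin{align}\label{first}
m\le I(\rho)+\delta .
\end{align}
Let $W'$ and $d$ be given by Lemma~\ref{Lloc}. Put $\sigma_i=\Phi_{W'}(\varrho_i)$, $\tau_i=\Phi^c_{W'}(\varrho_i)$ and $\eta=\E\|\sigma_i-\hat\sigma\|_1\gtrsim1$.

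\noindent{\bf Step 2:} We reduce the rank of the inputs. Summing \eqref{var} over an orthonormal Hermitian basis on the environment gives
\[\E\Tr\tau_i^2\le\Tr\hat\tau^2+\frac1M\Tr\hat\sigma\,\Phi_{W'}(\one)\lesssim\frac1d\Big(1+\frac DM\Big).\]
Given a spectral decomposition $\varrho_i=\sum_lp_l|l\rangle\langle l|$ and an integer $r$, consider the unit vector
\[x_i=\frac1{\sqrt r}\sum_{t=1}^r\sum_l\sqrt{p_l}\,\zeta_{tl}\,|l\rangle\otimes|t\rangle,\]
with independent uniform phases $\zeta_{tl}$. Let $\tilde\sigma_i$ be its output under the piece $\tilde W=W'\otimes\one_{\mathbb C^r}$. By \eqref{cross}, the average of $\|\tilde\sigma_i-\sigma_i\|_2^2$ over the phases is at most $\Tr\tau_i^2/r$. We can therefore fix the phases and choose $r\lesssim1+D/M$ so that $\E\|\tilde\sigma_i-\sigma_i\|_1\le\eta/8$.

\noindent{\bf Step 3:} We show that the new outputs are still numerous. Choose a maximal $\eta/8$-separated subset of the $\tilde\sigma_i$, of size $N'$, and let $\tilde\sigma_J$ be its element nearest to $\tilde\sigma_i$. Then $\E\|\sigma_i-\tilde\sigma_J\|_1\le\eta/4$, and hence $\E\|\sigma_i-\E[\sigma_i|J]\|_1\le\eta/2$. By \eqref{sdpi},
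\[\eta/2\le\E\big\|\E[\sigma_i|J]-\hat\sigma\big\|_1\le\sqrt{2\log N'/M}.\]
Thus $\log N'\gtrsim M$. The corresponding vectors $\tilde Wx_i$ have pairwise distances $\gtrsim1$ and lie in a unit ball of dimension at most $rD$. Comparing volumes gives $M\lesssim rD\lesssim D+D^2/M$. It follows that $M\lesssim D$ and $r\lesssim D/M$.

\noindent{\bf Step 4:} Proposition~\ref{Ppure}, applied to $\tilde W$, gives $M^7\lesssim K(W)^4r^2Z(W)$. Therefore
\[M^9\lesssim K(W)^4D^2Z(W).\]
By Lemma~\ref{Ltype} and $H(\rho)=I(\rho)-I_c(\rho)$,
\[9m\le5I(\rho)+4H(\rho)-g(\rho)+7\delta=9I(\rho)-g(\rho)-4I_c(\rho)+7\delta .\]
Together with \eqref{first}, this gives $m\le U(\cN)+\delta$, a contradiction.
\end{proof}

\section{Strong converse for Identification}\label{S7}

As in \cite{HV,HCG}, covering bounds the size of identification codes. The outputs of two codewords are at distance at least $2(1-\lambda_1-\lambda_2)$ in trace norm. If $\eps<1-\lambda_1-\lambda_2$, they cannot be within $\eps$ of the same listed output. Hence
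\begin{align}\label{bridge}
\limsup_{n\to\infty}\frac1n\log\log N(n,\lambda_1,\lambda_2)\le R(\cN).
\end{align}

\subsection{Channels near the threshold}

\begin{lemma}\label{Lgap}
If $\cN^c$ is injective, $\rho$ has full rank and $I(\rho)>0$, then $g(\rho)>0$.
\end{lemma}

\begin{proof}
The map $T_\rho^\dagger T_\rho$ is similar to the channel $\mathcal R\circ\cN$, where $\mathcal R$ is the Petz recovery map for $\rho$. So all $s_\alpha\le1$. This channel fixes the full-rank state $\rho$. Therefore every fixed point of its adjoint commutes with its Kraus operators $R_lK_k$ and with their adjoints \cite{Lindblad}. Such a fixed point then commutes with
\[\sum_l(R_lK_k)^\dagger R_lK_{k'}=K_k^\dagger K_{k'}\]
for all $k,k'$, so it is a scalar. Thus the singular value $1$ is simple, and $\sum_\alpha s_\alpha^{2j}\to1$ as $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $\mathcal K$ be the compact set of inputs achieving $C_E(\cN_0)>0$. By Lemma~\ref{Lgap}, $g+4I_c>0$ on $\mathcal K$. This function is lower semicontinuous in $(\cN,\rho)$ near $\{\cN_0\}\times\mathcal K$, because $\rho$ and $\cN(\rho)$ have full rank there. It is therefore bounded below by a positive constant on a neighborhood of that set. Outside a neighborhood of $\mathcal K$, the mutual information stays uniformly below $C_E(\cN_0)$. Hence there is $\gamma>0$ such that
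\[U(\cN)\le C_E(\cN_0)-\gamma\quad\text{for all $\cN$ near $\cN_0$.}\]

Choose $\rho\in\mathcal K$ and an input $\pi$ with $I_c(\pi)>0$ for $\cN_0$. For a large fixed $k$, the input $\rho^{\otimes k}\otimes\pi$ has positive coherent information, and its mutual information per letter exceeds $C_E(\cN_0)-\gamma$. Both properties persist for $\cN$ near $\cN_0$, as does the injectivity of the complement. For such $\cN$, Lemma~\ref{LG}(i) gives $G(\cN)=\QID(\cN)\ge U(\cN)$. Theorem~\ref{T1} then gives $R(\cN)\le\QID(\cN)$. Now \eqref{capacity} follows from \eqref{bridge} and $\CID\ge\QID$.
\end{proof}

\subsection{Erasure and loss channels}

For a state $\pi$ on $n$ sites, let $h(t)$ be the expected entropy of its marginal on a random set that contains each site independently with probability $t$. Then $h(0)=0$. The function $h$ is concave, because $-h''(t)$ is a sum of averaged conditional mutual informations.

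\begin{proof}[Proof of Theorem~\ref{T4}]
The complement of $\mathcal L_p$ is $\mathcal L_{1-p}$, which is injective. We have
\[I(\pi)+\lambda I_c(\pi)=h(1)+(1+\lambda)\big(h(p)-h(1-p)\big).\]
Put $\alpha=p/(1-p)<1$. Concavity gives $h(1-p)\ge\alpha h(p)+(1-\alpha)h(1)$. For $1+\lambda=1/(1-\alpha)$ the expression above is therefore at most $h(p)\le np\log d$. Thus $G(\mathcal L_p)\le p\log d$, which is below the claimed bound.

For $\rho$ of full rank, $T_\rho(X)=\sqrt p\,X\oplus\sqrt{1-p}\,\Tr\rho^{1/2}X$. Hence $\sum_\alpha s_\alpha^{2j}=1+(d^2-1)p^j$. Also $I(\rho)=2pH(\rho)$. Dropping the positive part in \eqref{defU} and using $I_c=I-H$, we find
\[U(\mathcal L_p)\le\sup_\rho\frac19\Big[\Big(5-\frac1{j-1}\Big)2pH(\rho)+4H(\rho)+\frac{\log(1+(d^2-1)p^j)}{j-1}\Big].\]
The right side increases with $p$ and with $H(\rho)$. At $p=1/2$ and $H(\rho)=\log d$ it equals the claimed bound. Theorem~\ref{T1} and \eqref{bridge} complete the proof. For $d=2$ and $j=3$ the bound is $1-(1-\log\frac{11}8)/18<0.97$.
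\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
The channel $\mathcal L_{p_0,p_1}$ and its complement $\mathcal L_{1-p_0,1-p_1}$ are injective. So $I$ is strictly concave, and its maximizer $\rho^*$ is unique and depends continuously on $(p_0,p_1)$. It is diagonal by symmetry. It has full rank because pure inputs have $I=0$. For $\rho=\mathrm{diag}(x,1-x)$,
\[I_c(\rho)=f\big(xp_0,(1-x)p_1\big)-f\big(x(1-p_0),(1-x)(1-p_1)\big),\]
where $f(u,v)=(u+v)\log(u+v)-u\log u-v\log v$ is strictly increasing in $u,v>0$.

\noindent{\bf Step 1:} We find a channel at the threshold. Let $(p_0,p_1)=t(\frac34,\frac14)$ with $0<t\le1$. For $t<2/3$, monotonicity of $f$ gives $I_c(\rho^*)<0$. For $t=1$ we have $I_c(\one/2)=0$, while the derivative of $I_c$ in $x$ at this point is $2(p_1\log p_1-p_0\log p_0)\ne0$. Hence $C_E>1\ge H(\rho^*)$, and so $I_c(\rho^*)>0$.

Let $t_0<1$ be the supremum of those $t$ with $I_c(\rho^*)<0$, and let $\cN_0$ be the corresponding channel. It has $I_c(\rho^*)=0$. Since $I_c(\one/2)<0$ for $t<1$, we have $\rho^*\ne\one/2$. Thus $\nabla I_c(\rho^*)=-\nabla H(\rho^*)\ne0$. In particular $Q(\cN_0)>0$, and Theorem~\ref{T2} applies. Every neighborhood of $t_0(\frac34,\frac14)$ contains an open set of parameters with $I_c(\rho^*)<0$.

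\noindent{\bf Step 2:} We remove the regularization. For $\cN=\mathcal L_{p_0,p_1}$ near $\cN_0$, let $\rho$ maximize $I$ subject to $I_c\ge0$. As $\cN\to\cN_0$, the state $\rho$ tends to the maximizer for $\cN_0$, since that maximizer is a limit of states with $I_c>0$. So there is a Lagrange multiplier $\lambda\ge0$, tending to $0$, with $\nabla(I+\lambda I_c)(\rho)=0$ and $\lambda I_c(\rho)=0$. This means that
\[-\log\rho-(1+\lambda)\,\cN^\dagger\big(\log\cN(\rho)\big)+(1+\lambda)\,\cN^{c\dagger}\big(\log\cN^c(\rho)\big)=I(\rho)\,\one .\]
Consequently, every input $\pi$ of $\cN^{\otimes n}$ satisfies
\[I(\pi)+\lambda I_c(\pi)=nI(\rho)-D_A-(1+\lambda)D_B+(1+\lambda)D_E .\]
Here $D_A=D(\pi\|\rho^{\otimes n})$, and $D_B,D_E$ are the relative entropies after applying $\cN^{\otimes n}$ and $(\cN^c)^{\otimes n}$.

Let $q=\min\{p_0,p_1\}$. The channel $\cN^c$ is a post-processing of the erasure channel $\mathcal L_{1-q}$. Data processing and $h(1-q)\ge(1-q)h(1)$ give $D_E\le(1-q)D_A$. Near $\cN_0$ we have $(1+\lambda)(1-q)\le1$, and hence $G\le G_\lambda\le I(\rho)$. The reverse inequality holds because $I_c(\rho)\ge0$. Thus $\CID=I(\rho)$, which is smaller than $C_E$ whenever $I_c(\rho^*)<0$.

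\noindent{\bf Step 3:} Output entropies of $\cN^{\otimes n}$, with any reference system and divided by $n$, are continuous in $\cN$ uniformly in $n$ and in the input \cite{LS}. So each $G_\lambda$ is continuous, and $G<C_E$ is an open condition among all channels. Together with Theorem~\ref{T2}, this proves the last assertion.
\end{proof}

\section{Discussion}\label{S8}

For CQ channels, resolvability and identification are both governed by the Holevo capacity. For the fully quantum channels of Theorem~\ref{T2}, the same duality holds between output covering and identification, and the common value is the Hayden--Winter formula. For these channels, classical messages cannot be identified at a higher rate than by fingerprinting them into a code for quantum identification.

It is natural to conjecture that $R(\cN)\le G(\cN)$ for every channel. This would give $\CID=\QID$ whenever $Q>0$, and $\CID(\mathcal L_p)=p\log d$ for $p<1/2$. The term $U$ in Theorem~\ref{T1} comes from the noise in the estimator of Lemma~\ref{L4}, and we have not optimized its constants. That noise grows with the effective input dimension. Far from the threshold, this dimension is much larger than the logarithm of the code size, so a different estimator seems necessary there. It also remains open whether the injectivity of the complement can be dropped.

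\begin{thebibliography}{99}

\bibitem{AD} R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~752--772, 1993.

\bibitem{Loeber} P.~L\"ober, ``Quantum channels and simultaneous ID coding,'' arXiv:quant-ph/9907019, 1999.

\bibitem{AW} R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~3, pp.~569--579, 2002.

\bibitem{HCG} M.~Hayashi, H.-C. Cheng, and L.~Gao, ``Resolvability of classical-quantum channels,'' arXiv:2410.16704, 2024.

\bibitem{Winter04} A.~Winter, ``Quantum and classical message identification via quantum channels,'' arXiv:quant-ph/0401060, 2004.

\bibitem{HW} P.~Hayden and A.~Winter, ``Weak decoupling duality and quantum identification,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, pp.~4914--4929, 2012.

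\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~10, pp.~2637--2655, 2002.

\bibitem{Singh2} S.~Singh, ``The entanglement-assisted transmission capacity is a strong converse bound for identification,'' arXiv:2608.11000, 2026.

\bibitem{APW} T.~A. Atif, S.~S. Pradhan, and A.~Winter, ``Quantum soft-covering lemma with applications to rate-distortion coding, resolvability and identification via quantum channels,'' \emph{Int. J. Quantum Inf.}, 2024, arXiv:2306.12416.

\bibitem{YBD} L.~Ye, B.~Bergh, and N.~Datta, ``Strong converse bounds on the classical identification capacity of the qubit depolarizing channel,'' arXiv:2603.29987, 2026.

\bibitem{Singh1} S.~Singh, ``Gaussian mean width strong converse bound on the classical identification capacity of quantum channels,'' arXiv:2606.05032, 2026.

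\bibitem{Winter13} A.~Winter, ``Identification via quantum channels,'' arXiv:1212.0494, 2012.

\bibitem{LS} D.~Leung and G.~Smith, ``Continuity of quantum channel capacities,'' \emph{Commun. Math. Phys.}, vol.~292, pp.~201--215, 2009.

\bibitem{Kondra} T.~V. Kondra, R.~Brinster, H.~Kampermann, D.~Bru{\ss}, and N.~Wyderka, ``Sharp quantum capacity thresholds: Exponential strong converses for degradable and antidegradable channels,'' arXiv:2608.01308, 2026.

\bibitem{BT} S.~Beigi and M.~Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771, version of 29 September 2026.

\bibitem{BKS} B.~Barak, P.~K. Kothari, and D.~Steurer, ``Quantum entanglement, sum of squares, and the log rank conjecture,'' in \emph{Proc. 49th ACM Symp. Theory of Computing}, 2017.

\bibitem{EAM} A.~El~Alaoui and A.~Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~11, 2022.

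\bibitem{DMM} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~106, no.~45, pp.~18914--18919, 2009.

\bibitem{DSS} D.~P. DiVincenzo, P.~W. Shor, and J.~A. Smolin, ``Quantum-channel capacity of very noisy channels,'' \emph{Phys. Rev. A}, vol.~57, pp.~830--839, 1998.

\bibitem{Filippov} S.~N. Filippov, ``Capacity of trace decreasing quantum operations and superadditivity of coherent information for a generalized erasure channel,'' \emph{J. Phys. A}, vol.~54, 255301, 2021.

\bibitem{BCWW} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf, ``Quantum fingerprinting,'' \emph{Phys. Rev. Lett.}, vol.~87, 167902, 2001.

\bibitem{Holevo} A.~S. Holevo, ``The capacity of the quantum channel with general signal states,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, pp.~269--273, 1998.

\bibitem{SW} B.~Schumacher and M.~D. Westmoreland, ``Sending classical information via noisy quantum channels,'' \emph{Phys. Rev. A}, vol.~56, pp.~131--138, 1997.

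\bibitem{Tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, pp.~1--230, 2015.

\bibitem{Talagrand} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem{Lindblad} G.~Lindblad, ``A general no-cloning theorem,'' \emph{Lett. Math. Phys.}, vol.~47, pp.~189--196, 1999.

\end{thebibliography}

\end{document}
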